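# Conditional Independence Testing without the Conditioning Set, and Application in Causal Discovery with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric tests of $X \perp\!\!\!\perp Y|Z$ adjust for $Z$, so they deteriorate when $Z$ is large and cannot be used when it is hidden. We show that generically no adjustment is needed. Dependence that passes through a third variable forces the singular values of the joint density of $X$ and $Y$ to decay faster than generic direct dependence allows. This gives a kernel test that never uses $Z$. It has finite-sample level over all null distributions with a given density bound, and it is consistent against almost every continuous alternative in the sense of prevalence. For a generic nonparametric Bayesian network with any pattern of hidden confounders and mediators, the same statistic recovers the Markov equivalence class of the graph of direct effects among the observed variables. It uses only three-dimensional marginals, and its smoothed sample and time complexities are polynomial without any sparsity assumption. We also find the smoothness threshold beyond which such recovery is impossible.

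## 1 Introduction

Constraint-based causal discovery removes the edge between $X$ and $Y$ once it finds a set $Z$ with $X \perp\!\!\!\perp Y|Z$ (Spirtes et al., 2001). Zhang et al. (2011) designed the kernel-based conditional independence (CI) test, KCI-test, for this purpose. They wanted a test that assumes no functional form and remains reliable for large conditioning sets.

Later work has shown how hard this is. The proof sketch for the null distribution of KCI-test has a gap (He et al., 2025). A test with uniform level over all continuous null distributions has only trivial power (Shah and Peters, 2020). Even for bounded densities, no test with pointwise asymptotic level is consistent against every alternative (Sutherland, 2026; see also Boeken et al., 2026). Sutherland's positive result gives consistency against alternatives whose dependence exceeds a threshold fixed in advance.

The main guarantees beyond this fall into three categories. The first assumes that the conditional distributions vary smoothly with $z$, and the rates worsen with the dimension of $Z$ (Neykov et al., 2021; Kim et al., 2022). The second assumes that regressions on $Z$ converge quickly (Shah and Peters, 2020). The third assumes that the law of $X$ given $Z$ is known (Candès et al., 2018).

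Even a perfect CI test would leave two problems in causal discovery. Exponentially many tests may be required (Zhang et al., 2024). Moreover, one hidden common cause of all the variables can destroy every observed CI relation. Methods that tolerate such a cause restrict the functional form (Hoyer et al., 2008; Janzing et al., 2009; Li et al., 2024) or the complexity of the hidden variable (Janzing et al., 2011; Kocaoglu et al., 2020). See Ni (2026) for a survey.

In this paper we test directly the statement that causal discovery needs: that *some* $Z$, observed or not, separates $X$ and $Y$. We bound the conditional densities as functions of $x$ and $y$. We assume nothing about the dimension of $Z$ and no smoothness in $z$. The results are as follows.

- CI is testable against a generic alternative, with a sample size that does not depend on the dimension of $Z$ (Theorem 4).
- In a generic Bayesian network, the decay of one sequence of singular values decides whether any superset of a given set, hidden variables included, d-separates two nodes (Theorem 6).
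- The equivalence class of the graph of direct effects can be learned from pairs and triples, in smoothed polynomial time (Theorem 7).

Genericity plays the role that it plays for faithfulness (Meek, 1995; Boeken et al., 2024). It has a cost: infinitely smooth mechanisms belong to the exceptional set. Proposition 2 shows that this is unavoidable when $Z$ is hidden.

Several ingredients are known. The link between smoothness and singular values is classical (Hille and Tamarkin, 1931), as is the faster decay under mixed smoothness (Temlyakov, 1989). Kang and Ulukus (2011) give singular value inequalities for Markov chains, and Huang et al. (2019) relate the trace norm to common information for weakly dependent discrete variables. Fine-scale variation is also used against confounding in spatial statistics (Paciorek, 2010). The closest causal work is that of Janzing et al. (2011) and Kocaoglu et al. (2020), who detect direct effects when the hidden variable is simple. Here it may have any dimension and infinite entropy.

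## 2 Characterization of Indirect Dependence

Throughout, $X$ and $Y$ take values in $[0,1]$, and $Z$ takes values in any standard Borel space. For $s=k+\beta$ with $k$ an integer and $0<\beta\le1$, the $C^s$ norm is the largest of the sup norms of the derivatives of order at most $k$ and the $\beta$-Hölder constants of those of order $k$. The space $C^0$ consists of continuous functions with the sup norm. The letters $c,C$ denote positive constants that may change between lines.

We identify $p\in L^2([0,1]^2)$ with the integral operator whose kernel is $p$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$. If $p$ is a density with uniform marginals, these are the nonlinear canonical correlations. For an operator or a matrix, define

$$R_m(p)\triangleq\Big(\sum_{k>m}\sigma_k^2\Big)^{1/2}=\min_{\operatorname{rank}B\le m}\|p-B\|_{HS}.\tag{1}$$

Thus $R_m$ is 1-Lipschitz in the Hilbert–Schmidt norm, and it does not increase when $p$ is multiplied on either side by a contraction.

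KCI-test is built on the operator $\Sigma_{YX}-\Sigma_{YZ}\Sigma_{ZZ}^{-1}\Sigma_{ZX}$. With $m$ features of $Z$, the subtracted term has rank at most $m$. So $R_m$ measures dependence that survives adjustment for any $m$ features of any variable.

Let $\Pi_j$ be the projection in $L^2[0,1]$ onto polynomials of degree less than $j$, with $\Pi_0=0$. For $s\ge0$ put

$$|f|_s\triangleq\sup_{j\ge0}\,(j+1)^s\|f-\Pi_jf\|_2 .$$

Then $|f|_0=\|f\|_2$, and Jackson's theorem gives $|f|_s\le C_s\|f\|_{C^s}$. Write $f_Z$ and $g_Z$ for the conditional densities of $X$ and $Y$ given $Z$. Our null hypothesis is

$$H_0(s,M):\qquad X\perp\!\!\!\perp Y|Z\quad\text{and}\quad \mathbb E\big[\,|f_Z|_s\,|g_Z|_s\big]\le M.\tag{2}$$

For $s=0$ this involves no smoothness. With uniform marginals, $\mathbb E\|f_Z\|_2^2-1$ is the mean square contingency between $X$ and $Z$. Also, $H_0(0,M)$ contains every CI distribution on $[0,1]^{2+D}$ with density at most $M$, whatever $D$ is. Indeed $\mathbb E\|f_Z\|_2^2=\iint p(x,z)p(x|z)\,dx\,dz\le M$, and the same holds for $g_Z$.

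**Lemma 1 [Spectral consequence of CI]**
*Under $H_0(s,M)$, the density $p$ of $(X,Y)$ satisfies, for all $m\ge1$,*

$$R_m(p)\le M b_m,\qquad b_m\triangleq16^s\,m^{-2s-1/2}.\tag{3}$$

*The same bound holds for the sub-density of $(X,Y)$ on any event determined by $Z$.*

For example, let $X$ be uniform and let $p(y|x)$ be proportional to $e^{-|y-x|}$ on $[0,1]$. The singular values have exact order $k^{-2}$, so $R_m$ has order $m^{-3/2}$. This density is Lipschitz, yet no $Z$ with uniformly Lipschitz $f_Z$ and $g_Z$ can separate $X$ and $Y$.

The exponent in (3) has a converse.

**Proposition 2 [Smoother dependence can always be indirect]**
*Let $t>2s+\frac12$. Every positive density in $C^t([0,1]^2)$ is the $(X,Y)$ marginal of a distribution with $X\perp\!\!\!\perp Y|Z$ in which $f_Z$ and $g_Z$ are uniformly bounded in $C^s$ and uniformly bounded away from zero.*

All proofs are in the Appendix. We next show that for $t<2s+\frac12$ almost no density in $C^t$ can be indirect.

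## 3 A Kernel-Based Test That Does Not Use $Z$

### 3.1 General results

A Borel subset of a Banach space is *shy* if some compactly supported probability measure vanishes on all its translates. A property is *prevalent* in an open set if it fails there only on a shy set (Hunt et al., 1992). Shy sets have empty interior and are closed under countable unions. In finite dimensions they are the Lebesgue null sets. We use the same terms in closed affine subspaces.

Fix a smooth function $\psi$ supported in $[0,1]$, with $|\psi|\le1$, $\psi(1-x)=-\psi(x)$, and $\psi>0$ on $(0,\frac12)$. Put $\psi_{\ell a}(x)=\psi(2^\ell x-a)$ for $0\le a<2^\ell$. For $t\ge0$ let $w_\ell=2^{-\ell t}/(\ell+1)^2$, and define

$$h(x,y)=\sum_{\ell\ge0}w_\ell\sum_{a,b}\xi_{\ell ab}\,\psi_{\ell a}(x)\psi_{\ell b}(y),\qquad \bar h(x)=\sum_{\ell\ge0}w_\ell\sum_a\xi_{\ell a}\,\psi_{\ell a}(x),\tag{4}$$

where the $\xi$'s are independent and uniform on $[-1,1]$. Level $\ell$ has $C^t$ norm at most $C/(\ell+1)^2$, so both laws have compact support in $C^t$. Both functions are bounded by 2 and integrate to zero in each argument.

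From now on, $m$ is a power of two whenever a table is formed. Split $[0,1]$ into $N=8m$ equal intervals $I_a$, and let $\mathbf P$ be the table with entries $N\iint_{I_a\times I_b}p$. It is a compression of $p$, so $R_m(\mathbf P)\le R_m(p)$. Put

$$\omega_m\triangleq\frac{\|\psi\|_1^2}{36}\cdot\frac{(4m)^{-t}}{\log_2^2(8m)}.$$

Note that $b_m/\omega_m\to0$ exactly when $t<2s+\frac12$.

**Theorem 3 [Generic dependence is far from low rank]**
*Let $p=p_0+\delta\,rh$, where $\delta>0$, $p_0\in L^2$ and the bounded function $r$ are fixed, and the product $rh$ is pointwise. Let $r_0>0$.*

*i. If $r\ge r_0$, then $R_m(\mathbf P)\ge\delta r_0\omega_m$ with probability at least $1-2^{-m}$.*

*ii. If $r\ge r_0$ on some square $[0,\epsilon]^2$, or $r\le-r_0$ there, then $\liminf_m R_m(p)/\omega_m>0$ almost surely.*

### 3.2 Conditional independence testing

Given $n$ i.i.d. observations, let $\widehat{\mathbf P}$ be $N/n$ times the table of counts of $(X,Y)$. Our statistic is

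$$T_m\triangleq R_m(\widehat{\mathbf P}).$$

It has a kernel form. Take the kernel that equals $N$ when two points share an interval and 0 otherwise. Then $T_m^2$ is $n^{-2}\mathrm{Tr}(\mathbf K_X\mathbf K_Y)$ minus the $m$ largest eigenvalues of $n^{-2}\mathbf K_X\mathbf K_Y$. Up to centering and scaling, it is the *unconditional* statistic of Zhang et al. (2011) with its leading eigenvalues removed. Write

$$\varepsilon_n(\alpha)\triangleq\frac{8m\big(1+\sqrt{\log(1/\alpha)}\big)}{\sqrt n}.$$

**Theorem 4 [Conditional independence test]**
*Let $s\ge0$ and $0\le t<2s+\frac12$.*

*i. The test that rejects when $T_m>Mb_m+\varepsilon_n(\alpha)$ has level $\alpha$ on $H_0(s,M)$, for every $n$, $m$ and $Z$.*

*ii. Let $(X,Y)$ have density $p_0+\delta h$, where $p_0\ge2\delta$ is any density. Suppose $Mb_m\le\delta\omega_m/2$ and $\varepsilon_n(\alpha)<\delta\omega_m/4$. Then, with probability at least $1-2^{-m}$ over $h$, this test has power at least $1-\alpha$.*

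*iii. Fix $\gamma\in(t,2s+\frac12)$, let $m$ be the largest power of two not exceeding $n^{1/(2\gamma+3)}$, and reject when $T_m>m^{-\gamma}$. Under every distribution in $\bigcup_M H_0(s,M)$, this test almost surely rejects only finitely often. For every $D$, and for a prevalent set of positive $C^t$ densities on $[0,1]^{2+D}$, it almost surely rejects for all large $n$. So does the test in (i) with this $m$.*

Take $s=t=0$. Then a bound on the density suffices for finite-sample level together with consistency against almost every positive continuous density. For pointwise level the bound need not be known.

### 3.3 Limits of the result

Sutherland's theorem rules out consistency against all alternatives. The next proposition shows that the moment condition in (2) cannot simply be dropped, and it bounds the sample size from below.

**Proposition 5**
*Let $D\ge1$. The following statements apply to all tests, including those that use $Z$.*

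*i. Suppose a test has pointwise asymptotic level $\alpha<1$ for every CI distribution with a density on $[0,1]^{2+D}$. Then the densities against which it is consistent are not dense, in the sup norm, among the positive continuous densities.*

*ii. Let $t=s$. There are $M_0,c>0$, depending only on $s$ and $\psi$, such that for $\delta\le c$ and $n\le c\delta^{-4}$, every test of level $\alpha$ on $H_0(s,M_0)$ has expected power at most $\alpha+\frac14$ against the density $1+\delta h(x,y)$ on $[0,1]^{2+D}$.*

For $t=s$ and fixed $M$, Theorem 4(ii) needs $n$ of order $\delta^{-4-2/(2s+1)}$, up to logarithms. We do not know the exact exponent.

## 4 Application in Causal Discovery

### 4.1 A graphical criterion

Let $\mathcal G$ be a directed acyclic graph (DAG) whose nodes carry variables in $[0,1]$. A set $O$ of $d$ nodes is observed and the rest are hidden. The joint density is $\prod_v q_v(x_v|x_{\mathrm{pa}(v)})$.

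We call the network *$(s,L)$-regular* if each $q_v$ is at least $1/L$ and, for all values of its hidden arguments, has $C^s$ norm at most $L$ in its observed arguments. In particular $q_v\le L$. The dependence on hidden arguments need only be measurable. A single uniform hidden root can therefore encode a confounder with any distribution on any standard Borel space.

Let $\Delta-1$ bound the in-degrees of all nodes and the out-degrees of the observed nodes. Hidden nodes may have any number of children.

Fix $t\in[s,2s+\frac12)$. As in smoothed analysis (Spielman and Teng, 2004), start from an arbitrary $(s,L)$-regular network and replace each $q_v$ by

$$q_v+\delta\Big[\bar h_v(x_v)+\sum_{i\in\mathrm{pa}(v)}h_{v,i}(x_i,x_v)+\psi(x_v)\sum_{\{i,j\}\subseteq\mathrm{pa}(v)}h_{v,ij}(x_i,x_j)\Big],\tag{5}$$

using independent copies of (4). We require $0<\delta\le c_0/(L\Delta^2)$, where $c_0$ is small enough that the added term has $C^s$ norm at most $1/(2L)$. The result, which we call the *$\delta$-perturbed network*, is an $(s,2L)$-regular network on the same graph.

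For distinct $i,j\in O$ and $S\subseteq O\setminus\{i,j\}$, let $p_{ij|S}$ be the sub-density of $(X_i,X_j)$ on the event $\{X_v\le\frac12\text{ for all }v\in S\}$. Call $i$ and $j$ *separable over $S$* if some set $W\supseteq S$ of other nodes, observed or hidden, d-separates them.

**Theorem 6 [Spectral Markov property and its completeness]**

*i. In every $(s,L)$-regular network, if $i$ and $j$ are separable over $S$, then*

$$R_m(p_{ij|S})\le M(s,L,\Delta)\,b_m\quad\text{for all }m.$$

*Here $M(0,L,\Delta)=L^{2\Delta}$, and $M(s,L,\Delta)=C(s,L)\,\Delta^{2\lceil s\rceil+2/\min(s,1)}$ for $s>0$.*

*ii. In every $\delta$-perturbed network, almost surely, if $i$ and $j$ are not separable over $S$, then*

$$\liminf_m R_m(p_{ij|S})/\omega_m>0 .$$

*Consequently, for every $\mathcal G$, $O$ and $s\ge0$, the following property is prevalent among regular networks: $i$ and $j$ are separable over $S$ if and only if $R_m(p_{ij|S})=O(m^{-2s-1/2})$.*

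With $S=\emptyset$, one bivariate distribution thus replaces the whole search over conditioning sets, including the sets that cannot be observed.

### 4.2 Recovering the graph

Our target is the induced subgraph $\mathcal G[O]$. Its edges are the effects between observed variables that pass through no other node. Let $T_{ij|S}$ be $T_m$ computed from the counts of $(X_i,X_j)$ on the event above, still scaled by $N/n$. Given a threshold $\theta$, the algorithm has two steps.

1. Join $i$ and $j$ if $T_{ij|\emptyset}>\theta$.
2. For each path $i-v-j$ with $i$ and $j$ not joined, orient it as $i\to v\leftarrow j$ if $T_{ij|\{v\}}>\theta$.

The skeleton and the v-structures determine the Markov equivalence class (Verma and Pearl, 1990). The cost is $O(d^3n)$ operations for counting, plus at most $d^3$ singular value decompositions of size $8m$.

The threshold can also be read off the data. Fix one observed variable. Let $\widehat U_m$ be the $L^2$ distance from its $N$-bin histogram density to the space of $N$-bin averages of polynomials of degree less than $2m$.

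**Theorem 7 [Causal discovery with hidden variables]**

*i. Consider any $\delta$-perturbed network with $s>0$. Put $\theta=\delta\|\psi\|_1\omega_m/(16L^2)$. Choose $m$ and then $n$ so that*

$$m\ge\log_2(2d^3/\alpha),\qquad M(s,2L,\Delta)\,b_m\le\theta/2,\qquad\varepsilon_n\big(\alpha/(2d^3)\big)<\theta/2 .$$

*With probability at least $1-\alpha$ over the perturbation and the sample, the algorithm returns the Markov equivalence class of $\mathcal G[O]$. For fixed $s,t,L$, both $m$ and $n$ can be taken polynomial in $\Delta$, $1/\delta$ and $\log(d/\alpha)$.*

*ii. Let $m$ be the largest power of two not exceeding $\log n$, and put $\theta=m^{-1/4}\widehat U_m$. For every $s\ge0$, every $\mathcal G$ and $O$, and a prevalent set of regular networks, the algorithm almost surely returns the Markov equivalence class of $\mathcal G[O]$ for all large $n$.*

The degree enters (i) polynomially, so dense graphs are allowed. The procedure in (ii) uses no knowledge of $s$, $L$ or the hidden structure.

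In general nothing beyond the equivalence class can be recovered. Suppose the only hidden node is a root that points to all observed nodes. Given its value, the observed density factorizes along every DAG equivalent to $\mathcal G[O]$. The new factors are ratios of marginal densities, which are bounded below and bounded in $C^s$. Each equivalent DAG therefore carries a regular network with the same distribution.

### 4.3 Practical issues

The polynomials in Theorem 7 have high degree, and we report no experiments. We do not claim that the method competes with KCI-test at a few hundred observations.

The method detects an edge through the fine structure of its mechanism. A smooth function plus Gaussian noise gives an infinitely smooth mechanism, and by Proposition 2 a positive smooth bivariate density can always be attributed to a hidden variable. Failure to reject is therefore not evidence that a particular observed $Z$ separates $X$ and $Y$. Control of false edges, in contrast, rests only on Theorem 6(i) and needs no genericity.

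## 5 Conclusion

Conditional independence given any variable restricts the bivariate distribution, provided the conditional densities have some regularity $s\ge0$ in their own arguments. Generic dependence of smoothness $t<2s+\frac12$ violates the restriction, whereas every positive density of smoothness $t>2s+\frac12$ can be explained by a hidden variable. When direct and hidden mechanisms come from the same Hölder class, the first case always applies. In this generic sense, direct causal effects can be distinguished from hidden confounding and mediation, and neither the size nor the observability of the conditioning set is an obstacle.

## Appendix: Proofs

We begin with three lemmas.

**Lemma 8** *With probability at least $1-\alpha$, $\|\widehat{\mathbf P}-\mathbf P\|_{HS}\le\varepsilon_n(\alpha)$, and hence $|T_m-R_m(\mathbf P)|\le\varepsilon_n(\alpha)$. This also holds for tables restricted to an event.*

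**Proof.** The table $\widehat{\mathbf P}$ is an average of i.i.d. matrices of norm at most $N$, so $\mathbb E\|\widehat{\mathbf P}-\mathbf P\|_{HS}\le N/\sqrt n$. Changing one observation changes this norm by at most $\sqrt2N/n$. Apply McDiarmid's inequality. ∎

**Lemma 9** *Let the entries of $\zeta\in\mathbb R^{4m}$ and of $\mathbf C\in\mathbb R^{4m\times4m}$ be independent, each uniform on an interval of length at least $2\tau$.*

*i. For any subspace $E$ of dimension at most $2m$, $\Pr\{\mathrm{dist}(\zeta,E)\le\tau\sqrt m/6\}\le4^{-m}$.*

*ii. $R_m(\mathbf C)\ge m\tau/9$ with probability at least $1-2^{-m}$.*

**Proof.** (i) Let $\mathbf O$ have $2m$ orthonormal rows orthogonal to $E$. By the Cauchy–Binet formula, the squares of its maximal minors sum to one. Some set of $2m$ columns therefore has determinant at least $2^{-2m}$ in absolute value. Given the other coordinates of $\zeta$, the vector $\mathbf O\zeta$ has density at most $2^{2m}(2\tau)^{-2m}=\tau^{-2m}$. A ball of radius $\rho$ in $\mathbb R^{2m}$ has volume $\pi^m\rho^{2m}/m!\le(\pi e\rho^2/m)^m$. Since $\mathrm{dist}(\zeta,E)\ge\|\mathbf O\zeta\|$, the probability is at most $(\pi e/36)^m\le4^{-m}$.

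(ii) Let $\mathbf C'$ consist of the first $2m$ rows, and let $d_a$ be the distance from its $a$th row to the span of its other rows. By (i), all $d_a$ exceed $\tau\sqrt m/6$, except with probability at most $2m4^{-m}\le2^{-m}$. The diagonal entries of $(\mathbf C'\mathbf C'^T)^{-1}$ are $d_a^{-2}$. Taking the trace gives the negative second moment identity of Tao and Vu (2010):

$$\sum_{k=1}^{2m}\sigma_k(\mathbf C')^{-2}=\sum_ad_a^{-2}\le72/\tau^2 .$$

By the Cauchy–Schwarz inequality, $R_m(\mathbf C)^2\ge\sum_{k=m+1}^{2m}\sigma_k(\mathbf C')^2\ge m^2\tau^2/72$. ∎

The next lemma is a version of the hiding argument of Shah and Peters (2020). We write $Q^n\phi$ for the rejection probability of a test $\phi$ on $n$ observations from $Q$.

**Lemma 10** *Under $Q$, let $Z$ have a density, and let $(X,Y)$ given $Z=z$ have density $\int_0^1\pi_{z,u}\,du$, where each $\pi_{z,u}$ is a product density. Split the range of $Z$ into $K$ cells of equal probability, and draw independent uniform $u_1,\dots,u_K$. Let $P_u$ have the same $Z$ marginal as $Q$, and conditional density $\pi_{z,u_k}$ on cell $k$. Then each $P_u$ satisfies CI, and $|\mathbb E_uP_u^n\phi-Q^n\phi|\le n^2/K$.*

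**Proof.** CI holds by construction. Given values of $Z$ in $n$ different cells, the two laws of the sample agree after averaging over $u$. Two values share a cell with probability at most $n^2/K$. ∎

**Proof of Lemma 1.** For an event $A$ determined by $Z$, CI gives $p=\mathbb E[1_A\,f_Z\otimes g_Z]$. Put $j=\lfloor m/4\rfloor$ and

$$B=(I-\Pi_j)\,p\,(I-\Pi_j)=\mathbb E\big[1_A\,(f_Z-\Pi_jf_Z)\otimes(g_Z-\Pi_jg_Z)\big].$$

By the triangle inequality, the trace norm $\nu$ of $B$ is at most $M(j+1)^{-2s}\le16^sMm^{-2s}$. The operator $p-B=\Pi_jp+(I-\Pi_j)p\Pi_j$ has rank at most $2j$. Let $k=m-2j\ge m/2$, and let $\nu_0$ be the sum of the $k$ largest singular values of $B$. Then

$$R_m(p)^2\le R_k(B)^2\le\sigma_k(B)(\nu-\nu_0)\le\frac{\nu_0(\nu-\nu_0)}k\le\frac{\nu^2}{2m}.\qquad∎$$

**Proof of Proposition 2.** Extend $p$ to a $2\pi$-periodic $C^t$ function on $\mathbb R^2$ with minimum $\mu>0$. By Jackson's theorem there are trigonometric polynomials $p_\ell$, of degree at most $k=2^\ell$ in each variable, with $\|p-p_\ell\|_\infty\le Ck^{-t}$.

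For $\ell\ge1$, expand $p_\ell-p_{\ell-1}=\sum_ue_u(x)c_u(y)$ in the real trigonometric basis, orthonormal for the normalized measure. Then $\sum_ue_u(x)^2=2k+1$, and $\sum_uc_u(y)^2\le Ck^{-2t}$ by Parseval's identity. With independent random signs $\epsilon_u$, put $A=\sum_u\epsilon_ue_u$ and $B=\sum_u\epsilon_uc_u$. Then $p_\ell-p_{\ell-1}=\mathbb E[A\otimes B]$.

By Bernstein's inequality, the $C^s$ norm of a trigonometric polynomial of degree $k$ is at most $Ck^s$ times its largest absolute value on a uniform grid of $O(k)$ points. The sub-Gaussian maximal inequality and the Cauchy–Schwarz inequality now give

$$\mathbb E\|A\|_{C^s}\|B\|_{C^s}\le C\ell\,2^{\ell(2s+1/2-t)} .$$

This is summable in $\ell$. For large $\ell_0$ we can therefore write $p-p_{\ell_0}=\sum_i\lambda_iA_i\otimes B_i$, where $\lambda_i\ge0$, the functions $A_i,B_i$ have unit $C^s$ norm, and $\Lambda\triangleq\sum_i\lambda_i\le\mu/8$. Hence

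$$p=(p_{\ell_0}-4\Lambda)+\sum_i\frac{\lambda_i}2\Big[(2+A_i)\otimes(2+B_i)+(2-A_i)\otimes(2-B_i)\Big].$$

The first term is a trigonometric polynomial bounded below by $3\mu/8$. It equals $\iint\tilde p(u,v)F(x-u)F(y-v)\,du\,dv$, where $F$ is the Poisson kernel of radius $\rho<1$ and $\tilde p$ is obtained by dividing each Fourier coefficient by the corresponding power of $\rho$. For $\rho$ close to 1, $\tilde p$ is positive.

Thus $p$ is a positive mixture, of finite total mass, of products whose factors are uniformly bounded below and bounded in $C^s$. Restrict the factors to $[0,1]$, normalize them to densities, and let $Z$ be the mixing index. ∎

**Proof of Theorem 3.** Suppose $r$ has constant sign and $|r|\ge r_0$ on $[0,2^{-\ell_0}]^2$. Choose $\ell$ with $2^\ell=4m2^{\ell_0}$. For $0\le a<4m$, let $\eta_a$ be the Haar function equal to $2^{\ell/2}$ on the left half of $[a2^{-\ell},(a+1)2^{-\ell}]$ and to $-2^{\ell/2}$ on the right half. These functions are orthonormal. Moreover $\eta_a\psi_{\ell a}=2^{\ell/2}|\psi_{\ell a}|$, and $\eta_a\psi_{\ell a'}=0$ for $a'\ne a$.

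Condition on all levels of $h$ except $\ell$. Then

$$\mathbf C_{ab}\triangleq\iint p\;\eta_a\otimes\eta_b=\mathbf C^0_{ab}+\tau_{ab}\,\xi_{\ell ab},\qquad|\tau_{ab}|\ge\delta r_0w_\ell\|\psi\|_1^2\,2^{-\ell},$$

with $\mathbf C^0$ and $\tau_{ab}$ fixed. By Lemma 9(ii), with probability at least $1-2^{-m}$,

$$R_m(p)\ge R_m(\mathbf C)\ge\delta r_0\,w_\ell\|\psi\|_1^2\,2^{-\ell_0}/36 .$$

For $\ell_0=0$ the right side is $\delta r_0\omega_m$. In that case the $\eta_a$ are constant on each of the $8m$ intervals, so $\mathbf C$ is a compression of $\mathbf P$. This proves (i). For (ii), apply the Borel–Cantelli lemma along the powers of two, and use the monotonicity of $R_m(p)$ for the other $m$. ∎

**Proof of Theorem 4.** Part (i) follows from Lemmas 1 and 8. In (ii), Theorem 3(i) with $r=1$ gives $R_m(\mathbf P)\ge\delta\omega_m$. Then, with probability at least $1-\alpha$,

$$T_m\ge\delta\omega_m-\varepsilon_n(\alpha)>Mb_m+\varepsilon_n(\alpha).$$

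For (iii), apply Lemma 8 with $\alpha=n^{-2}$. Almost surely, for all large $n$,

$$|T_m-R_m(\mathbf P)|\le Cm^{-\gamma-1/2}\sqrt{\log n}=o(m^{-\gamma}).$$

Under the null hypothesis, $R_m(\mathbf P)\le Mb_m=o(m^{-\gamma})$, which proves the first claim.

Next consider the densities for which $\liminf R_m(\mathbf P)/\omega_m=0$ along the powers of two. They form a Borel set. By Theorem 3(i) and the Borel–Cantelli lemma, the law of $h(x,y)$ vanishes on every translate of this set, so it is shy. Outside it, $m^\gamma T_m\to\infty$ almost surely because $t<\gamma$. Both tests have thresholds of order at most $m^{-\gamma}$, so both eventually reject. ∎

**Proof of Proposition 5.** (i) We use a diagonal argument in the manner of Sutherland (2026). Suppose the densities in question are dense. Call a CI distribution *nice* if its density is positive and continuous.

We claim that for every nice $P$, every small $\eta>0$ and every $n_0$, there are $n>n_0$ and a nice $P'$ with $\mathrm{TV}(P,P')\le4\eta$ and $P'^n\phi_n\ge1-4\eta$.

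Choose $Q$, against which the test is consistent, so close to $P$ that $\mathrm{TV}(P,Q)\le\eta$ and

$$q(x,y|z)=(1-\eta)\,p(x,y|z)+\eta\,\rho(x,y|z)$$

for a continuous conditional density $\rho$. Choose $n>n_0$ with $Q^n\phi_n\ge1-\eta$. Replace $\rho(\cdot|z)$ by its averages over a fine grid of squares, changing $Q$ by at most $\eta/n$ in total variation. Lemma 10 now applies, with $\pi_{z,u}=p(\cdot|z)$ for $u\le1-\eta$ and with $\pi_{z,u}$ uniform on a grid square otherwise. It gives $\mathbb E_uP_u^n\phi_n\ge1-2\eta-n^2/K$.

Also, $\mathrm{TV}(P_u,P)$ is at most $\eta$ plus the fraction of cells with $u_k>1-\eta$. That fraction tends to $\eta$ in probability as $K\to\infty$. For large $K$, some $u$ therefore has both $\mathrm{TV}(P_u,P)\le3\eta$ and $P_u^n\phi_n\ge1-3\eta$. Approximating the conditional densities of $X$ and $Y$ under $P_u$ in $L^1$ by positive continuous ones gives a nice $P'$ within $\eta/n$ of $P_u$. This proves the claim.

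Start from the uniform distribution and $n_0=1$, and apply the claim repeatedly with $4\eta_k=2^{-k}/n_{k-1}$. The resulting $P_k$ converge in total variation to some $P_*$ with a density, and $\mathrm{TV}(P_k,P_*)\le2^{-k}/n_k$. CI is preserved under limits in total variation (Lauritzen, 2024), so $P_*$ satisfies CI. But $P_*^{n_k}\phi_{n_k}\ge1-2^{1-k}$, which contradicts the level.

(ii) Condition on the levels $\ell\le\ell_0$ of $h$, and let $p_0$ be $1+\delta$ times their sum. With independent signs $\epsilon_a$, level $\ell$ equals

$$w_\ell\,\mathbb E_\epsilon\Big[\sum_a\epsilon_a\psi_{\ell a}\otimes\sum_b\Big(\sum_a\epsilon_a\xi_{\ell ab}\Big)\psi_{\ell b}\Big].$$

We have $\|\sum_ac_a\psi_{\ell a}\|_{C^s}\le C2^{\ell s}\max_a|c_a|$ and $\mathbb E_\epsilon\max_b|\sum_a\epsilon_a\xi_{\ell ab}|\le C\sqrt{2^\ell(\ell+1)}$. Hence $p_0=1+\sum_i\lambda_iA_i\otimes B_i$, where $\lambda_i\ge0$, the $A_i,B_i$ have mean zero and unit $C^s$ norm, and $\sum_i\lambda_i\le C\delta2^{\ell_0(s+1/2)}$.

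Take the largest $\ell_0$ for which this bound is at most 1. Then $p_0$ is a mixture of the uniform density and the product densities $(1\pm A_i)\otimes(1\pm B_i)$, with equal signs. Let $Z$ be uniform and independent of $(X,Y)\sim p_0$. For a suitable $M_0$, every $P_u$ in Lemma 10 lies in $H_0(s,M_0)$. Letting $K\to\infty$ shows that the test rejects under $p_0$ with probability at most $\alpha$.

Let $e=1+\delta h-p_0$, and let $e'$ be an independent copy. Use the inner product of $L^2(dx\,dy/p_0)$, noting that $p_0\ge\frac12$ for small $\delta$. The $\chi^2$ divergence of the averaged law of the sample from its law under $p_0$ satisfies

$$1+\chi^2=\mathbb E(1+\langle e,e'\rangle)^n\le\mathbb E\exp(n\langle e,e'\rangle).$$

Replacing the uniform coefficients by standard Gaussians, first in $e$ and then in $e'$, can only increase the right side. Let $\Gamma$ be the covariance operator of the Gaussian version. If $n\|\Gamma\|_{HS}<1$, the bound becomes $\det(I-n^2\Gamma^2)^{-1/2}\le(1-n^2\|\Gamma\|_{HS}^2)^{-1/2}$.

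Level $\ell$ contributes $4^\ell$ orthogonal directions to $\Gamma$, each with variance at most $2\delta^2w_\ell^24^{-\ell}$. Therefore

$$\|\Gamma\|_{HS}\le\sum_{\ell>\ell_0}2\delta^2w_\ell^22^{-\ell}\le C\delta^22^{-\ell_0(2s+1)}\le C\delta^4 .$$

For $n\le c\delta^{-4}$, the total variation distance is thus at most $\frac14$. ∎

**Proof of Theorem 6.** Let $A$ consist of $\{i,j\}\cup S$ and all its ancestors. If $i$ and $j$ are adjacent, or have a common child in $A$, then no superset of $S$ d-separates them. In the second case this is because the child lies in $S$ or is an ancestor of $S$. Otherwise they are nonadjacent in the moral graph of $A$, and $W=A\setminus\{i,j\}$ d-separates them. This is the standard description of separability (cf. Tian et al., 1998).

(i) The density of $X_A$ is $\prod_{v\in A}q_v$, and no factor involves both $x_i$ and $x_j$. Thus $X_i\perp\!\!\!\perp X_j|X_W$. The conditional density of $X_i$ is $f=e^\lambda/\int e^\lambda$, where $\lambda(x_i)$ is a sum of at most $\Delta$ terms $\log q_v$.

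If $s=0$, then $\|f\|_2^2\le\sup f\le L^{2\Delta}$. If $s>0$, then $\|\lambda\|_{C^s}\le C\Delta$. Put $\beta=\min(s,1)$. The function $\lambda$ is within 1 of its maximum on an interval of length at least $c\Delta^{-1/\beta}$, so $\sup f\le C\Delta^{1/\beta}$. The chain rule then gives

$$\|f\|_{C^s}\le C\,(\sup f)\,(1+\|\lambda\|_{C^s})^{\lceil s\rceil}\le C\Delta^{1/\beta+\lceil s\rceil}.$$

The same bounds hold for $X_j$. The event defining $p_{ij|S}$ is determined by $X_W$, so Lemma 1 applies.

(ii) Now let $q_u$ denote the perturbed factors, and let $\chi$ be the indicator that $x_v\le\frac12$ for all $v\in S$. Integrals below are over all coordinates except $x_i$ and $x_j$. We use the following fact: if some coordinates are held fixed and their own factors are deleted, the remaining factors integrate to one over the remaining coordinates. This follows by integrating in reverse topological order.

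*Suppose $i\to j$.* The function $p_{ij|S}=\int\chi\prod_uq_u$ is linear in $q_j$. Hence $p_{ij|S}=p_0+\delta\,r\,h_{j,i}$, where $p_0$ and $r$ do not depend on $h_{j,i}$, and

$$r=\int\chi\prod_{u\ne j}q_u\ge(2L)^{-1}(4L)^{-|S|}.\tag{6}$$

Here we bounded the factors of $\{i\}\cup S$ below by $1/(2L)$. Condition on the other perturbations and apply Theorem 3. The case $j\to i$ is symmetric.

*Suppose $v\in A$ is a common child.* In the same way $p_{ij|S}=p_0+\delta\,r\,h_{v,ij}$, now with

$$r=\int\chi\,\psi(x_v)\prod_{u\ne v}q_u .$$

If $v\in S$, then $\chi\psi(x_v)\ge0$, and

$$r\ge\tfrac12\|\psi\|_1(2L)^{-2}(4L)^{-(|S|-1)}.\tag{7}$$

So Theorem 3 applies again.

If $v\notin S$, take a directed path $v=v_0\to v_1\to\cdots\to v_k\in S$. It avoids $i$ and $j$ by acyclicity. For $1\le e\le k$, the factor $q_{v_e}$ contains the term $\delta\xi_e\psi(x_{v_{e-1}})\psi(x_{v_e})$, where $\xi_e$ is the level-zero coefficient of $h_{v_e,v_{e-1}}$. Given all other coefficients, $r(0,0)$ is a polynomial in $\xi_1,\dots,\xi_k$. The coefficient of $\xi_1\cdots\xi_k$ is

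$$\delta^k\int\chi\,\psi(x_{v_k})\prod_{e<k}\psi(x_{v_e})^2\prod_{u\notin\{v_0,\dots,v_k\}}q_u>0 .$$

Therefore $r(0,0)\ne0$ almost surely. By dominated convergence $r$ is continuous, so it has constant sign and is bounded away from zero on some square $[0,\epsilon]^2$. It does not depend on $h_{v,ij}$, so Theorem 3(ii) applies conditionally on the other perturbations.

*Prevalence.* Take $t=s$. Give each factor the norm obtained by taking its $C^s$ norm in the observed arguments and then the supremum over the hidden ones. The networks that are regular for some $L$ form an open subset of a closed affine subspace of the resulting Banach space.

Let $E_L$ be the set of $(s,L)$-regular networks violating the conclusion of (ii). It is Borel, because each $R_m(p_{ij|S})$ is continuous in the factors. Consider the perturbation (5) with $\delta=c_0/(2L\Delta^2)$. If a translate of its support meets $E_L$, then the center of that translate is an $(s,2L)$-regular network. By (ii), the translated law gives $E_L$ probability zero. Thus $E_L$ is shy, and so is $\bigcup_{L\in\mathbb N}E_L$. Since $b_m/\omega_m\to0$, the stated equivalence holds outside this union. ∎

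**Proof of Theorem 7.** Two observed nodes are separable over $\emptyset$ exactly when they are nonadjacent, since a common child cannot be an ancestor of either. Consider next a path $i-v-j$ in $\mathcal G[O]$ with $i$ and $j$ nonadjacent. If $v$ is not a collider, it is a parent of $i$ or of $j$. By acyclicity, neither $v$ nor any ancestor of $v$ is then a common child, so $i$ and $j$ are separable over $\{v\}$.

It therefore suffices that the statistic be at most $\theta$ in all separable cases with $|S|\le1$, and exceed $\theta$ for all edges and v-structures. There are at most $d^3$ cases.

(i) For an edge, use (6) with $S=\emptyset$. For a v-structure, use (7) with $S=\{v\}$. In both cases $r\ge\|\psi\|_1/(8L^2)$. By Theorem 3(i), all the corresponding tables have $R_m(\mathbf P)\ge2\theta$, except with probability at most $d^32^{-m}\le\alpha/2$. In the separable cases, $R_m(\mathbf P)\le\theta/2$ by Theorem 6(i). By Lemma 8, all estimation errors are below $\theta/2$, except with probability at most $\alpha/2$. Hence every decision is correct.

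The condition $Mb_m\le\theta/2$ reads $m^{2s+1/2-t}/\log_2^2(8m)\ge CM/\delta$, where $M$ is polynomial in $\Delta$. The condition on $n$ holds when

$$n\ge C\,\delta^{-2}m^{2t+2}\log^4(8m)\log(2d/\alpha).$$

Both can be met with polynomial $m$ and $n$.

(ii) Take a $\delta$-perturbed network with $t=s$. Let $p_v$ be the density of the variable used in $\widehat U_m$, and let $U_m$ be the population value of $\widehat U_m$. Since $p_v$ is a mixture of conditional densities, $\|p_v\|_{C^s}\le2L$. Thus $U_m\le\|p_v-\Pi_{2m}p_v\|_2\le Cm^{-s}$.

For a lower bound, write $p_v=p_0+\delta\bar h_v$ with $p_0$ independent of $\bar h_v$. Take $2^\ell=4m$ and condition on everything except level $\ell$ of $\bar h_v$. The $4m$ Haar coefficients of $p_v$ at this level are independent and uniform on intervals of half-length $\delta w_\ell\|\psi\|_1/\sqrt{4m}$. The corresponding coefficient vectors of polynomials of degree less than $2m$ form a subspace of dimension at most $2m$. Averaging over the $N$ bins leaves all these coefficients unchanged. Lemma 9(i) therefore gives $U_m\ge c\delta\omega_m$ with probability at least $1-4^{-m}$.

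By the Borel–Cantelli lemma, almost surely $\liminf U_m/\omega_m>0$ along the powers of two. Likewise $\liminf R_m(\mathbf P)/\omega_m>0$ for all edges and v-structures. The argument at the end of the proof of Theorem 6 shows that these properties are prevalent.

Fix a network that has them. Since $m\le\log n$, Lemma 8 with $\alpha=n^{-2}$, and the same argument for histograms, shows that almost surely all estimation errors are eventually smaller than any fixed power of $1/m$. Hence, for large $n$,

$$c\,m^{-s-1/4}/\log^2m\le\theta\le C\,m^{-s-1/4}.$$

In the separable cases the statistics are $O(m^{-2s-1/2})$, which is eventually below $\theta$. For edges and v-structures they are at least $cm^{-s}/\log^2m$, which is eventually above $\theta$. ∎
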